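# Long memory from transformations of uncorrelated linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a transformation $K(X_n)$ of a causal linear process can have longer memory than $X_n$ when only the covariance function of $X_n$ is prescribed. Let the i.i.d. innovations have power tails of index $\alpha\in(2,4)$, let $X_n$ have the covariances of a given FARIMA$(p,d_0,q)$ process, and let $K$ satisfy a mild smoothness condition. Measured by the variance of partial sums, the memory parameters above $\max(d_0,0)$ that $K(X_n)$ can have are exactly those below $1-\alpha/4$. For Student $t(\alpha)$ innovations and each $0<d<1-\alpha/4$, we construct an uncorrelated linear process whose absolute values have covariances asymptotic to $ch^{2d-1}$, $c>0$. For general innovations of finite variance, consider smooth $K$ with bounded first and second derivatives. These transformations preserve boundedness of the spectral density, for all filters, if and only if the fourth moment is finite. They preserve absolute summability of the covariances, for all filters, if and only if the innovations are Gaussian.

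*Key words and phrases:* all-pass filter, heavy tail, linear process, long memory, nonlinear transformation

*MSC subject classification:* 62M10, 60G10

## 1 Introduction

Consider the linear process
$$X_n=\sum_{j=0}^\infty a_j\varepsilon_{n-j},\qquad n\in\mathbb Z, \tag{1}$$
with real coefficients, $0<\sum a_j^2<\infty$, and independent copies $\varepsilon_n$ of a variable $\varepsilon$ with mean $0$ and variance $1$. Its transfer function is $A(z)=\sum a_jz^j$, its covariance function is $\gamma$, and its spectral density is $f$. When $\mathbb EK^2(X_0)<\infty$, we write $\gamma_K$ and $f_K$ for the corresponding quantities of $K(X_n)$, and $S_N=\sum_{n=1}^NK(X_n)$.

A stationary series has short memory in the covariance sense if its covariances are absolutely summable. A weaker requirement is that its spectral density be bounded. We say that $K(X_n)$ has *memory parameter* $d\in(0,1/2)$ if $\operatorname{Var}S_N\simeq N^{1+2d}$. This follows from $f_K(\lambda)\simeq|\lambda|^{-2d}$ near zero, and also from $\gamma_K(h)\simeq h^{2d-1}$. It excludes both kinds of short memory.

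In the Gaussian case a transformation cannot increase correlations in absolute value (Gebelein, 1941), and Dittmann and Granger (2002) computed the memory parameters of polynomial transformations. Sang and Sang (2017) treated non-Gaussian processes with the expansions of Ho and Hsing (1997) and Wu (2006). Under smoothness and fourth moment conditions, they found that transforming a stationary long-memory FARIMA process does not increase its memory parameter. They also showed, under a smoothness condition, that $K(X_n)$ has short memory when $\sum|a_j|<\infty$. They read this as saying that short memory cannot be transformed into long memory.

However, the memory of $X_n$ depends only on the modulus of $A$ on the unit circle, while these hypotheses also restrict its phase. For example, $X_n$ is uncorrelated whenever $A$ is an inner function, and the coefficients of an inner function need not be summable. This suggests our question. *How much memory can a transformation create from a linear process with given covariances, and in particular from an uncorrelated one?*

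For uncorrelated $X_n$ and sufficiently smooth $K$, the answer has three cases.

- With Gaussian innovations, no memory is created.
- With non-Gaussian innovations and $\mathbb E\varepsilon^4<\infty$, the covariances of $K(X_n)$ can fail to be absolutely summable, but $f_K$ is bounded.
- With $\mathbb E\varepsilon^4=\infty$, $f_K$ can be unbounded. For power tails of index $\alpha\in(2,4)$, the possible memory parameters form the interval $(0,1-\alpha/4)$.

Two earlier works are closest to ours. Surgailis (2004) showed that single large innovations can dominate the partial sums of bounded functions of a linear process with $a_j\sim j^{-\beta}$, when $2<\alpha<4$ and $\alpha\beta<2$. Our main construction uses this mechanism. In his setting $X_n$ already has long memory. Breidt, Davis and Trindade (2001) observed that rational all-pass filters with heavy-tailed noise give uncorrelated series that resemble financial returns. The dependence in those models decays geometrically. Here the input can be exactly uncorrelated while the output has long memory, and we determine how long that memory can be.

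We write $\|\cdot\|$ for the $L^2$ norm, $x^+=\max(x,0)$, and $\phi$ for the characteristic function of $\varepsilon$. The relation $u\sim v$ means $u/v\to1$, and $u\simeq v$ means that $u/v$ eventually stays between two positive constants. Positive constants $c,C$ may change from line to line, and $a_j=0$ for $j<0$.

Section 2 concerns heavy tails and Section 3 general innovations. Section 4 treats absolute values and options. All proofs are in Section 5.

## 2 Transformations of heavy-tailed processes

Following Ho and Hsing (1997), put
$$K_m(x)=\mathbb EK\Big(x+\sum_{j<m}a_j\varepsilon_{-j}\Big),\qquad K_\infty(x)=\mathbb EK(x+X_0).$$

**Condition 2.1.** $\mathbb EK^2(X_0)<\infty$, and for some $m\ge0$ the functions $K_m$ and $K_m'$ exist and are Lipschitz.

Every $K$ with bounded first and second derivatives satisfies this with $m=0$. If $\varepsilon$ has a bounded density, the condition holds for $|x|$ and $(x-x_0)^+$. If the density has bounded variation and two coefficients are nonzero, it holds for every bounded measurable $K$.

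Our tail assumption is
$$\mathbb P(|\varepsilon|>x)\sim c_0x^{-\alpha},\qquad c_0>0,\quad 2<\alpha<4. \tag{2}$$
By a *FARIMA$(p,d_0,q)$ covariance* we mean the covariance function produced by the filter $(1-z)^{-d_0}\Psi(z)$. Here $-1<d_0<1/2$, and $\Psi$ is a real rational function with no poles in the closed unit disk and $\Psi(1)\ne0$. White noise is the case $d_0=0$, $\Psi=1$.

**Theorem 2.1.** *Assume (2). Let $\gamma$ be a FARIMA$(p,d_0,q)$ covariance and let $d_0^+<d<1-\alpha/4$. There is a process (1) with $a_0\neq0$ and covariance function $\gamma$ such that, for every $K$ satisfying Condition 2.1, the limit*
$$D_K=\lim_{N\to\infty}N^{-1-2d}\operatorname{Var}S_N$$
*exists and is finite. It is positive if and only if $K_\infty-K_\infty(0)$ is not an odd function. In that case $f_K(\lambda)\ge c|\lambda|^{-2d}$ for almost every $\lambda$ near zero.*

In particular $D_K>0$ if $K$ is also Lipschitz, convex and not affine, because $K_\infty$ is then convex and not affine. The exponent does not depend on the power rank of $K$.

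The next theorem gives an upper bound for every filter and every innovation law. Let $\Lambda_N$ be the largest eigenvalue of the covariance matrix of $(X_1,\dots,X_N)$, and let
$$V(N)=\mathbb E\big[\varepsilon^2\min(\varepsilon^2,N)\big].$$

**Theorem 2.2.** *Let $K$ satisfy Condition 2.1. For every $\eta>0$ there is a constant $C$ such that, for all $N$ and all real $u_1,\dots,u_N$,*
$$\operatorname{Var}\sum_{n=1}^Nu_nK(X_n)\le\big(C\Lambda_N+\eta V(N)\big)\sum_{n=1}^Nu_n^2 .$$

**Corollary 2.1.** *Assume (2). Let $X_n$ range over the processes (1) with a given FARIMA$(p,d_0,q)$ covariance, and let $K$ satisfy Condition 2.1. A number $d>d_0^+$ occurs as the memory parameter of some $K(X_n)$ if and only if $d<1-\alpha/4$.*

**Remark 2.1.** The coefficients in Theorem 2.1 oscillate with amplitude $j^{-\beta}$, where $\alpha\beta=2-2d$. An innovation of size $x$ disturbs the process for about $|x|^{1/\beta}$ steps. The oscillations cancel in $\sum X_n$, but the even part of $K_\infty$ rectifies them. The bound $1-\alpha/4$ corresponds to the square summability condition $\beta>1/2$.

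**Remark 2.2.** We do not prove a matching pointwise upper bound for $f_K$ in Theorem 2.1. Exact asymptotics of the covariances are given in Theorem 4.1 for piecewise linear transformations.

## 3 Innovations that preserve short memory

Let $\mathcal W$ be the set of filters for which $X_n$ is uncorrelated with variance one. It is a closed subset of $\ell^2$, and its transfer functions are the inner functions with real coefficients.

**Theorem 3.1.** *(i) If $\mathbb E\varepsilon^4<\infty$ and $f$ is bounded, then $f_K$ is bounded for every $K$ satisfying Condition 2.1.*

*(ii) Let $\mathbb E\varepsilon^4=\infty$, and let $K$ be Lipschitz, convex and not affine. Suppose that either $K''$ or the density of $\varepsilon$ exists and is bounded, continuous and everywhere positive. Let $\eta_N\to0$. Then, for a dense $G_\delta$ set of filters in $\mathcal W$,*
$$\operatorname{Var}S_N>\eta_NNV(N)\quad\text{for infinitely many }N.$$

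Thus the second term in Theorem 2.2 is sharp for every law with infinite fourth moment. The choice $\eta_N=V(N)^{-1/2}$ in (ii) shows that $f_K$ is unbounded for a generic filter in $\mathcal W$.

No moment condition is enough to preserve short memory in the covariance sense.

**Theorem 3.2.** *If $\varepsilon$ is Gaussian and $\sum|\gamma(h)|<\infty$, then $\sum|\gamma_K(h)|<\infty$ whenever $\mathbb EK^2(X_0)<\infty$. If $\varepsilon$ is not Gaussian, there are a filter in $\mathcal W$ and a smooth $K$, with $K'$ and $K''$ bounded, such that $\sum|\gamma_K(h)|=\infty$. If moreover $\mathbb E|\varepsilon|^3<\infty$, one can take $K$ strictly increasing and*
$$A(z)=\exp\Big(-\frac14\,\frac{1+z}{1-z}\Big). \tag{3}$$

## 4 Application to absolute values and option processes

Call $K$ a *payoff* if it is continuous and piecewise linear with finitely many corners. Calls, puts, their finite portfolios and $|x|$ are payoffs. Suppose that
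$$|\phi(t)|\le C(1+|t|)^{-\delta}\quad\text{for some }\delta>0. \tag{4}$$
If infinitely many $a_j$ are nonzero, then $\sum_{j<m}a_j\varepsilon_{-j}$ has a bounded density for large $m$. Every payoff then satisfies Condition 2.1.

**Theorem 4.1.** *Assume (2) and (4), and let $X_n$ be the process constructed for Theorem 2.1. For a payoff $K$, put $\tilde K(x)=K(x)-K_\infty'(0)x$. Then*
$$\lim_{h\to\infty}h^{1-2d}\gamma_{\tilde K}(h)=d(1+2d)D_K .$$

For symmetric innovations and $K(x)=|x|$ we have $\tilde K=K$. So for standardized Student $t(\alpha)$ innovations, $2<\alpha<4$, and each $0<d<1-\alpha/4$, there is a linear process with
$$\operatorname{Corr}(X_0,X_h)=0\quad(h\ne0),\qquad \operatorname{Corr}(|X_0|,|X_h|)\sim ch^{2d-1}.$$
This is the pattern reported for stock returns by Ding, Granger and Engle (1993), and it is usually modelled with a volatility process. The pattern alone therefore does not rule out linearity, but its exponent can. If an uncorrelated process (1) has a finite third moment and a bounded innovation density, then $V(N)\le C\sqrt N$. By Theorem 2.2, $|X_n|$ cannot have a memory parameter of $1/4$ or more.

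For lighter tails we have the following.

**Theorem 4.2.** *Let $\varepsilon$ be non-Gaussian with $\mathbb E|\varepsilon|^3<\infty$, and let $X_n$ be the uncorrelated process with filter (3). For all strikes $x_0$ in a subset of $\mathbb R$ of positive Lebesgue measure, at least one of $(X_n-x_0)^+$ and $(x_0-X_n)^+$ has covariances that are not absolutely summable.*

## 5 Proofs

Let $\mathcal F_l=\sigma(\varepsilon_k:k\le l)$ and $\mathcal P_l=\mathbb E(\cdot|\mathcal F_l)-\mathbb E(\cdot|\mathcal F_{l-1})$. With $X_n'=\sum_{j\ge m}a_j\varepsilon_{n-j}$,
$$K(X_n)=K_m(X_n')+\sum_{j=0}^{m-1}\mathcal P_{n-j}K(X_n). \tag{5}$$
Each term of the last sum is a martingale difference sequence in $n$. Hence replacing $K(X_n)$ by $K_m(X_n')$ changes the standard deviation of $\sum u_nK(X_n)$ by at most $m\|K(X_0)\|\,|u|$, where $|u|^2=\sum u_n^2$. It leaves $K_\infty$ unchanged and increases $\Lambda_N$ by at most a constant factor. In variance estimates we may therefore assume that $K$ and $K'$ are Lipschitz.

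For such $K$ define
$$r(x,y)=K(x+y)-K(x)-yK'(x),\qquad Q(y)=\min(y^2,|y|),\qquad X_n^l=X_n-a_{n-l}\varepsilon_l .$$
Then $|r(x,y)|\le CQ(y)$. Also, $r$ is Lipschitz in $y$, and Lipschitz in $x$ with constant $C(1+|y|)$.

### 5.1 Proof of Theorem 2.2

Put $F=\sum_{n=1}^Nu_nK(X_n)$ and
$$R_l(x)=\sum_{n=1}^Nu_nr(X_n^l,a_{n-l}x),\qquad \bar R_l(x)=\mathbb ER_l(x).$$
The random function $R_l(\cdot)$ is independent of $\varepsilon_l$.

**Lemma 5.1.** *Suppose that $\sum a_j^2$ and the Lipschitz constants of $K$ and $K'$ are at most $M$. With $e_N=C|u|(1+\Lambda_N^{1/2})$, where $C$ depends only on $M$,*
$$\Big(\sum_l\mathbb E\bar R_l(\varepsilon_l)^2\Big)^{1/2}-e_N\le(\operatorname{Var}F)^{1/2}\le\Big(\sum_l\mathbb ER_l(\varepsilon_l)^2\Big)^{1/2}+e_N .$$

*Proof.* Write $F=F_l+\varepsilon_lG_l+R_l(\varepsilon_l)$, where
$$F_l=\sum_nu_nK(X_n^l),\qquad G_l=\sum_nu_na_{n-l}K'(X_n^l)$$
do not depend on $\varepsilon_l$. Bessel's inequality and the inequality of Efron and Stein (1981) give
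$$\sum_l\operatorname{Var}\mathbb E(F|\varepsilon_l)\le\operatorname{Var}F\le\sum_l\mathbb E(F-F_l)^2 .$$
Define $G_l^*$ like $G_l$, with $X_n$ in place of $X_n^l$. Pathwise,
$$\sum_l(G_l^*)^2=\sum_{n,n'}u_nu_{n'}K'(X_n)K'(X_{n'})\gamma(n-n')\le M^2\Lambda_N|u|^2 .$$
Both $\|G_l-G_l^*\|$ and $|\mathbb ER_l(\varepsilon_l)|$ are at most $C\sum_n|u_n|a_{n-l}^2$. By Young's inequality this sequence in $l$ has $\ell^2$ norm at most $C|u|$. Finally,
$$\mathbb E(F|\varepsilon_l)-\mathbb EF=\varepsilon_l\mathbb EG_l+\bar R_l(\varepsilon_l)-\mathbb ER_l(\varepsilon_l),$$
so the triangle inequality gives both bounds. ∎

Choose $j_0$ so that $\tau=\sum_{j\ge j_0}a_j^2\le1$. The sequence $(Q(a_jx))_{j<j_0}$ has $\ell^1$ norm at most $C_{j_0}|x|$. The sequence $(Q(a_jx))_{j\ge j_0}$ has $\ell^1$ norm at most $\tau x^2$ and squared $\ell^2$ norm at most $\tau x^2$. Apply Young's inequality with each of these norms, using $(\sum|u_n|)^2\le N|u|^2$. This gives
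$$\sum_lR_l(x)^2\le|u|^2\big\{C_{j_0}x^2+C\tau x^2\min(x^2,N)\big\},$$
where $C$ does not depend on $j_0$. Since $\tau$ can be made arbitrarily small and $\Lambda_N\ge\gamma(0)$, Lemma 5.1 proves the theorem. ∎

### 5.2 Proofs of Theorem 2.1 and Corollary 2.1

We first construct the filter. Its model is the inner function (3), whose coefficients oscillate with amplitude $j^{-3/4}$ (Newman and Shapiro, 1962). We use the standard one-dimensional stationary phase formula and van der Corput's lemma (Stein, 1993, Chapter VIII).

**Lemma 5.2.** *Let $\gamma$ be a FARIMA$(p,d_0,q)$ covariance and let $1/2<\beta<1-d_0^+$. There is a process (1) with covariance function $\gamma$, $a_0\ne0$, and*
$$a_n=bn^{-\beta}\{\cos(\omega n^\sigma+\omega_0)+o(1)\} \tag{6}$$
*for some $b,\omega>0$, $\omega_0\in\mathbb R$ and $0<\sigma<1$.*

*Proof.* Put $\kappa=2(1-d_0-\beta)/(2\beta-1)>0$ and $\sigma=\kappa/(\kappa+1)$. Take a smooth real function $\theta$ on $(0,2\pi)$ with $\theta(2\pi-\lambda)=-\theta(\lambda)$ and $\theta(\lambda)=-\lambda^{-\kappa}/\kappa$ for $\lambda\le1$. The unimodular function $\Theta(e^{i\lambda})=e^{i\theta(\lambda)}$ has real Fourier coefficients.

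*(i) The negative coefficients decay rapidly.* Let $\psi(\lambda)=\theta(\lambda)+n\lambda$ and $x=\min(\lambda,2\pi-\lambda)$. For large $n$,
$$\psi'\ge c(n+x^{-\kappa-1}),\qquad x\psi'\ge cn^\sigma,\qquad|\psi^{(k+1)}|\le C_k\psi'x^{-k}.$$
Integrate $\int e^{i\psi}d\lambda$ by parts $k$ times. The boundary terms vanish, and the new integrand is $O((x\psi')^{-k})$. Hence $\hat\Theta(-n)=O(n^{-k\sigma})$ for every $k$.

*(ii) Correction to an inner function.* Fix an integer $k>4(\kappa+1)$. Let $T$ be the function $\sum_{n>n_0}\hat\Theta(-n)z^{-n}$ on the circle, minus its Taylor polynomial of degree $k-1$ in powers of $z-1$. By (i), $T$ is smooth and $\sup|T|<1/2$ for large $n_0$. It vanishes to order $k$ at $z=1$.

The bounded function $z^{n_0}(\Theta-T)$ has no negative Fourier coefficients. The function $U=1-T/\Theta$ is $C^4$ on the circle, because the $l$th derivative of $T/\Theta$ is $O(x^{k-l(\kappa+1)})$.

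Let $U_0$ be the outer function with modulus $|U|$ and $U_0(0)>0$. It has real coefficients and a bounded analytic inverse. It is $C^3$ on the circle, since the conjugate of a $C^4$ function is $C^3$. Therefore $I=z^{n_0}(\Theta-T)/U_0$ is inner, and $I/\Theta$ is a unimodular $C^3$ function. After dividing by a power of $z$ we may assume $I(0)\ne0$. Set
$$A(z)=I(z)(1-z)^{-d_0}\Psi(z).$$
This filter is real and causal, has $a_0\ne0$, and has covariance function $\gamma$.

*(iii) The coefficients.* The part of $A$ away from $z=1$ is $C^3$. Using a smooth cutoff, we get
$$a_n=\frac1\pi\operatorname{Re}\int_0^1w(\lambda)\lambda^{-d_0}e^{i(\theta(\lambda)-n\lambda)}d\lambda+O(n^{-3}),$$
where $w\in C^3[0,\infty)$ is supported in $[0,1)$ and $w(0)\neq0$. Substitute $\lambda=\lambda_ns$ with $\lambda_n=n^{-1/(\kappa+1)}$. The integral becomes
$$\lambda_n^{1-d_0}\int_0^\infty w(\lambda_ns)s^{-d_0}e^{-in^\sigma\psi_0(s)}ds,\qquad\psi_0(s)=s+s^{-\kappa}/\kappa .$$
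The only stationary point is $s=1$, and $\psi_0''(1)=\kappa+1$.

Split the amplitude smoothly into a part near $s=1$ and a remainder. The $l$th derivative of the remainder is $O(s^{-d_0-l})$ for $l\le2$, uniformly in $n$. Two integrations by parts bound its contribution by $Cn^{-2\sigma}\int s^{-d_0}(s\psi_0')^{-2}ds$, with the integral taken away from $s=1$. This integral is finite because $-1<d_0<1/2$.

Near $s=1$ we have $w(\lambda_ns)\to w(0)$ in $C^3$. By stationary phase, this part contributes
$$w(0)\Big(\frac{2\pi}{(\kappa+1)n^\sigma}\Big)^{1/2}e^{-in^\sigma\psi_0(1)-i\pi/4}(1+o(1)).$$
Since $\lambda_n^{1-d_0}n^{-\sigma/2}=n^{-\beta}$, (6) follows. ∎

**Proof of Theorem 2.1.** Let $\beta=2(1-d)/\alpha$. Then $1/2<\beta<1-d_0^+$ and $2<\alpha<2/\beta$. Take the filter of Lemma 5.2 and apply the reduction (5). Since $\gamma(h)=O(h^{2d_0-1})$, we have $\Lambda_N=O(N^{2d_0^+})$. So for $u_n=1$ the error in Lemma 5.1 is $e_N=o(N^{1/2+d})$.

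Define
$$\rho(w)=\mathbb Er(X_0,w)=K_\infty(w)-K_\infty(0)-wK_\infty'(0),\qquad\bar K(y)=\frac1{2\pi}\int_0^{2\pi}\rho(y\cos v)\,dv .$$
For $y>0$, $\bar K(y)=\pi^{-1}\int_0^y\{\rho(w)+\rho(-w)\}(y^2-w^2)^{-1/2}dw$. By uniqueness for Abel's integral equation, $\bar K\equiv0$ exactly when $K_\infty-K_\infty(0)$ is odd.

Let $\nu_N$ be $N^{\alpha\beta}$ times the law of $N^{-\beta}\varepsilon$. By (2), $\nu_N(|y|>x)\le Cx^{-\alpha}$. The image of $\nu_N$ under $y\mapsto|y|$ converges vaguely on $(0,\infty)$ to $\nu(dy)=c_0\alpha y^{-\alpha-1}dy$.

*(i) Averaging over the phase.* For continuous $g$ and $0<s_1<s_2<\infty$,
$$\frac1N\sum_{s_1N<j\le s_2N}g(j/N,N^\beta ya_j)\to\int_{s_1}^{s_2}\frac1{2\pi}\int_0^{2\pi}g(s,bys^{-\beta}\cos v)\,dv\,ds, \tag{7}$$
locally uniformly in $(y,s_1,s_2)$. Indeed, the phase in (6) moves by $o(1)$ per step, so the sum may be replaced by an integral over $s$. Approximate the integrand by a trigonometric polynomial in the phase. The nonconstant modes $e^{ik\omega N^\sigma s^\sigma}$ disappear by the Riemann–Lebesgue lemma. Uniformity follows from equicontinuity.

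*(ii) The effect of one large innovation.* We have $R_l=0$ for $l>N$. For $t=-l/N\ge-1$ we claim that
$$\|N^{-1}R_l(N^\beta y)-H(t,y)\|\to0,\qquad H(t,y)=\int_{t^+}^{t+1}\bar K(bys^{-\beta})\,ds, \tag{8}$$
uniformly for bounded $t$ and $y$.

By stationarity, $R_l(N^\beta y)$ has the law of $\sum_{Nt<j\le N(t+1)}r(X_j^0,w_j)$, where $w_j=N^\beta ya_j$. After division by $N$, the terms with $j\le\eta N$ contribute at most $C\eta^{1-\beta}+o(1)$. For the other terms, $w_j$ is bounded and $w_{j+1}-w_j\to0$ uniformly. Since $\|X_j^0-X_j\|=|a_j|$, we may replace $X_j^0$ by $X_j$ in these terms.

Cut the sum into blocks of a fixed length $L$ and freeze $w_j$ on each block. By the mean ergodic theorem, $L^{-1}\sum_{j=1}^Lr(X_j,w)\to\rho(w)$ in $L^2$. The convergence is uniform for bounded $w$, because $r$ is Lipschitz in $w$. So we may replace $r(X_j,w_j)$ by $\rho(w_j)$, and (7) gives (8).

*(iii) The variance.* We have
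$$N^{-1-2d}\sum_l\mathbb ER_l(\varepsilon_l)^2=\int\frac1N\sum_l\mathbb E\{N^{-1}R_l(N^\beta y)\}^2\,\nu_N(dy). \tag{9}$$
The bound $|a_j|\le C(1+j)^{-\beta}$ gives
$$\sum_jQ(a_jx)\le C|x|^{1/\beta},\qquad \sum_l\Big(\sum_{n=1}^N|a_{n-l}|\Big)^2\le CN^{3-2\beta}.$$
Hence $\sum_lR_l(x)^2\le C\min(N|x|^{2/\beta},N^{3-2\beta}x^2)$, and the integrand in (9) is at most $C\min(|y|^{2/\beta},y^2)$. The regions $|y|<\eta$ and $|y|>1/\eta$ therefore contribute $O(\eta^{2/\beta-\alpha}+\eta^{\alpha-2})$.

For $t\ge1$ we have $|N^{-1}R_l(N^\beta y)|\le C|y|t^{-\beta}$, which is square integrable at infinity. As $H$ is even in $y$, (8) shows that (9) converges to
$$D_K=\int_0^\infty\int_{-1}^\infty H(t,y)^2\,dt\,\nu(dy)<\infty .$$
The same argument gives the same limit with $\bar R_l$ in place of $R_l$. By Lemma 5.1, $N^{-1-2d}\operatorname{Var}S_N\to D_K$.

If $D_K=0$, the continuous function $H$ vanishes, and differentiating in $t\in(-1,0)$ gives $\bar K\equiv0$. The converse is immediate.

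*(iv) The spectral density.* For the original $K$, put $\xi_j(x)=\mathbb E[K(X_j)|\varepsilon_0=x]-\mathbb EK(X_j)$. The reduction (5) does not change $\xi_j$ for $j\ge m$. For these $j$, with $\rho_j(x)=\mathbb Er(X_j^0,a_jx)$,
$$\xi_j(x)=K_\infty'(0)a_jx+\rho_j(x)+O\big(a_j^2(1+|x|)\big). \tag{10}$$
Moreover $|\rho_j(x)|\le CQ(a_jx)$ and $|\rho_j(x)-\rho(a_jx)|\le C|a_j|(1+|a_jx|)$.

The process $\sum_j\xi_j(\varepsilon_{n-j})$ is the first-order part of the Hoeffding decomposition of $K(X_n)$. It is uncorrelated with the remaining part at all lags. So for almost every $\lambda\in(0,1)$,
$$\sqrt{2\pi f_K(\lambda)}\ge\Big\|\sum_je^{ij\lambda}\xi_j(\varepsilon)\Big\|\ge\Big\|\sum_{j\ge m}e^{ij\lambda}\rho_j(\varepsilon)\Big\|-C\lambda^{-d_0^+}.$$
Apply (7) with $N=1/\lambda$, and bound the two ends of the sum using $Q$. Locally uniformly in $y$,
$$\lambda\sum_{j\ge m}e^{ij\lambda}\rho_j(\lambda^{-\beta}y)\to J(y)=\int_0^\infty e^{is}\bar K(bys^{-\beta})\,ds .$$
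Thus the essential lower limit of $2\pi\lambda^{2d}f_K(\lambda)$ at zero is at least $\int|J|^2d\nu$. If $J\equiv0$, rescaling $s$ shows that the integrable function $\bar K(bs^{-\beta})1_{s>0}$ has zero Fourier transform, so $\bar K\equiv0$. ∎

**Proof of Corollary 2.1.** Theorem 2.1 with $K(x)=\sqrt{1+x^2}$ gives every $d\in(d_0^+,1-\alpha/4)$. Conversely, (2) gives $V(N)\simeq N^{2-\alpha/2}$. Theorem 2.2 then yields
$$\operatorname{Var}S_N=O(N^{1+2d_0^+})+o(N^{3-\alpha/2}),$$
which excludes every other $d>d_0^+$. ∎

### 5.3 Proof of Theorem 3.1

(i) Here $\Lambda_N\le2\pi\|f\|_\infty$ and $V(N)\le\mathbb E\varepsilon^4$. By Theorem 2.2 the Toeplitz matrices of $f_K$ have uniformly bounded norms, so $f_K$ is bounded.

(ii) Since $K$ is Lipschitz, $\operatorname{Var}S_N$ depends continuously on $a\in\ell^2$. Hence, for each $k$, the filters with $\operatorname{Var}S_N>\eta_NNV(N)$ for some $N\ge k$ form an open subset of $\mathcal W$. By Baire's theorem it suffices to show that these sets are dense.

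Fix $B=\sum b_jz^j$ in $\mathcal W$ and $0<\varrho<1$. The constants below may depend on $B$ and $\varrho$, but not on $N$. Put
$$Z(z)=\frac{2z-1}{2-z},\qquad I_N=z^{5N}Z^N,\qquad A=B\,\frac{\varrho+I_N}{1+\varrho I_N}.$$
Then $A\in\mathcal W$, and its squared $\ell^2$ distance from $B$ is $2-2\varrho$. If $g_j$ denotes the coefficients of $BZ^N$, then
$$a_j=\varrho b_j+(1-\varrho^2)g_{j-5N}\qquad(j<10N).$$

We bound $\sum|g_j|$ from below by a classical duality argument (see Kahane, 1970). Choose a smooth $\chi$, supported in $(0,\pi)$, with $\int B\bar\chi\,d\lambda\ne0$. The argument of $Z(e^{i\lambda})$ has derivative in $[1/3,3]$, and its second derivative does not vanish on $(0,\pi)$. By van der Corput's lemma, all Fourier coefficients of $\chi Z^N$ are $O(N^{-1/2})$. For $j>4N$, one integration by parts shows that the $j$th coefficient is $O(1/j)$. Parseval's identity for $BZ^N$ and $\chi Z^N$ gives
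$$c\le CN^{-1/2}\sum_{j\le4N}|g_j|+CN^{-1/2}.$$
Also $\sum_{j=5N}^{9N}|b_j|=o(\sqrt N)$ by the Cauchy–Schwarz inequality. Hence, for large $N$,
$$\sum_{j=5N}^{9N}|a_j|\ge c\sqrt N. \tag{11}$$

Under the hypothesis on $K''$, take $m=0$. Under the hypothesis on the density, let $b_{m-1}$ be the first nonzero coefficient of $B$. In both cases $K_m$ is the same for all large $N$, and $K_m''$ is bounded, continuous and positive.

After the reduction (5) we thus have $r\ge0$, and $r(x,y)\ge cQ(y)$ for $|x|\le2$. By Chebyshev's inequality, $\mathbb P(|X_n^l|\le2)\ge3/4$. The function $Q$ is within a factor $2$ of an even convex function. For the sum $S_{10N}$ and $1\le l\le N$, Jensen's inequality and (11) therefore give
$$\bar R_l(x)\ge c\sum_{j=5N}^{9N}Q(a_jx)\ge cNQ(x/\sqrt N)=c\min(x^2,\sqrt N|x|).$$
So $\sum_l\mathbb E\bar R_l(\varepsilon_l)^2\ge cNV(N)$. The errors in (5) and Lemma 5.1 are $O(\sqrt N)$, while $V(N)\to\infty$ and $V(10N)\le10V(N)$. Hence $\operatorname{Var}S_{10N}\ge cNV(10N)$ for large $N$. Taking $\varrho$ close to $1$ and then $N$ large proves density. ∎

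### 5.4 Proofs of Theorems 3.2 and 4.2

In the Gaussian case, $|\gamma_K(h)|\le\gamma_K(0)|\gamma(h)|/\gamma(0)$ by Gebelein's inequality. If $\mathbb E|\varepsilon|^3=\infty$, Theorem 3.1(ii) applies with $K(x)=\sqrt{1+x^2}$.

Now let $\varepsilon$ be non-Gaussian with $\mathbb E|\varepsilon|^3<\infty$, and use the filter (3). It satisfies $a_0^2=e^{-1/2}>1/2$ and $A(e^{i\lambda})=\exp(-\frac i4\cot\frac\lambda2)$.

For a Lipschitz function $L$ with right derivative $L'$, let $r_L$ be the remainder $r$ formed with $L$, and put
$$v_j(L)=\mathbb E[\varepsilon_0L(X_j)]-a_j\mathbb EL'(X_j)=\mathbb E[\varepsilon_0r_L(X_j^0,a_j\varepsilon_0)]-a_j\mathbb E[L'(X_j)-L'(X_j^0)]. \tag{12}$$
Suppose that $L$ is real and
$$\sum_j|v_j(L)|<\infty,\qquad\sum_jv_j(L)\ne0. \tag{13}$$
Since $X_n$ is uncorrelated, for $h\ne0$ we have
$$c_L(h):=\operatorname{Cov}(L(X_0),X_h)+\operatorname{Cov}(X_0,L(X_h))=\sum_jv_j(L)(a_{j+h}+a_{j-h}).$$
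These are the Fourier coefficients of $2\operatorname{Re}(A\bar v)$, where $v(z)=\sum v_j(L)z^j$. This function is continuous for $\lambda\ne0$, and it equals $2v(1)\cos(\frac14\cot\frac\lambda2)+o(1)$ as $\lambda\to0$. It has no continuous version, so (13) implies $\sum|c_L(h)|=\infty$.

To find such an $L$, take $L_t(x)=e^{itx}$ with $|t|\le1$. Neither $\phi(ta_j)$ nor $\mathbb Ee^{itX_0}$ vanishes, and
$$v_j(L_t)=-i\,\mathbb Ee^{itX_0}\,\zeta(ta_j),\qquad\zeta(x)=\frac{\phi'(x)}{\phi(x)}+x=O(x^2).$$
Suppose that $\sum_j\zeta(ta_j)=0$ for all $|t|\le1$, and let $\mu=\sup_{0<|x|\le a_0}|\zeta(x)|/x^2$. Since $|a_j|<a_0$ for $j\ge1$, we get $\mu a_0^2\le\mu(1-a_0^2)$, and so $\mu=0$. Then $\phi(x)=e^{-x^2/2}$ near zero, which forces $\varepsilon$ to be Gaussian. Therefore $\sum_jv_j(L_t)\ne0$ for some $t$.

It follows that (13) holds for $L=\frac12\cos tx$ or $L=\frac12\sin tx$. The functions $x\pm L(x)$ are strictly increasing, and $\gamma_{x+L}-\gamma_{x-L}=2c_L$. So for one of them the covariances are not absolutely summable. This proves Theorem 3.2.

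Next let $L^{x_0}(x)=(x-x_0)^+$. We have
$$\int|r_{L^{x_0}}(x,y)|\,dx_0=y^2/2,\qquad\int|(L^{x_0})'(x+y)-(L^{x_0})'(x)|\,dx_0=|y|.$$
By (12), $\int|v_j(L^{x_0})|\,dx_0\le Ca_j^2$. Taylor's formula and Fubini's theorem then give
$$\int\sum_jv_j(L^{x_0})\,L_t''(x_0)\,dx_0=\sum_jv_j(L_t)\neq0 .$$
Hence (13) holds for $L^{x_0}$ on a set of strikes of positive measure. By put–call parity, the covariances of the call and the put differ by $c_{L^{x_0}}(h)$ for $h\ne0$. This proves Theorem 4.2. ∎

### 5.5 Proof of Theorem 4.1

Subtracting a linear function does not change $D_K$, so assume $K_\infty'(0)=0$. Let $\Pi$ be the orthogonal projection onto the Hoeffding components of order at least two. Then
$$\gamma_K(h)=\sum_{j\ge0}\mathbb E[\xi_j(\varepsilon)\xi_{j+h}(\varepsilon)]+\mathbb E[\Pi K(X_0)\,\Pi K(X_h)]. \tag{14}$$
It suffices to show that $h^{1-2d}\gamma_K(h)$ converges. Summation and Theorem 2.1 then identify the limit.

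*(i) The first term.* By (2), $\|Q(a\varepsilon)\|\le C|a|^{\alpha/2}$. Since $\alpha\beta/2=1-d$, (10) gives
$$\|\xi_j(\varepsilon)\|\le C(1+j)^{d-1},\qquad \|\xi_j(\varepsilon)-\rho_j(\varepsilon)\|=o(j^{d-1}).$$
The indices outside $[\eta h,h/\eta]$ therefore contribute at most $C(\eta^d+\eta^{1-2d})h^{2d-1}$ for large $h$. The remaining sum, multiplied by $h^{1-2d}$, equals
$$\int\frac1h\sum_{\eta h\le j\le h/\eta}\rho_j(h^\beta y)\rho_{j+h}(h^\beta y)\,\nu_h(dy)+o(1).$$
The integrand is at most $C_\eta\min(y^4,y^2)$. As $2<\alpha<4$, very small and very large $|y|$ contribute uniformly little.

The proof of (7) applies to the two phases jointly. Indeed, for integers $(k,l)\ne(0,0)$, the derivative of $ks^\sigma+l(1+s)^\sigma$ has at most one zero, so every nonconstant mode disappears. Letting $h\to\infty$ and then $\eta\to0$, we find that $h^{1-2d}$ times the first term of (14) converges to
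$$\int_0^\infty\int_0^\infty\bar K(bys^{-\beta})\,\bar K(by(1+s)^{-\beta})\,\nu(dy)\,ds .$$

*(ii) A formula for the second term.* A payoff is an affine function plus a linear combination of functions
$$|x-x_0|=\frac1\pi\int\{1-\cos t(x-x_0)\}\,t^{-2}dt .$$
With $X_n$ in place of $x$, the integral converges absolutely in $L^2$, because $X_n$ has a moment of order greater than $2$. Since $\Pi$ annihilates affine functions of $X_n$, the second term of (14) is at most
$$C\iint|\mathcal R_h(s,t)|\,(st)^{-2}ds\,dt,\qquad\mathcal R_h(s,t)=\mathbb E[\Pi e^{isX_0}\,\Pi e^{itX_h}], \tag{15}$$
in absolute value. Put $p_j=\phi(sa_j)\phi(ta_{j+h})$ and $\delta_j=\phi(sa_j+ta_{j+h})-p_j$. Expanding both exponentials as products over the innovations gives
$$\mathcal R_h(s,t)=\{P(1)-P(0)-P'(0)\}\prod_{j<h}\phi(ta_j),\qquad P(z)=\prod_{j\ge0}(p_j+z\delta_j).$$
Write $Y=1+|s|+|t|$.

*(iii) Decay in $h$.* Fix $z\in[0,1]$ and put $\pi_j=p_j+z\delta_j$. Then
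$$|\pi_j|\le1,\qquad |1-\pi_j|\le s^2a_j^2+t^2a_{j+h}^2,\qquad |\delta_j|\le|sta_ja_{j+h}|.$$
Let $T=\sum|\delta_j||1-\pi_j|$. The finitely many indices with $|1-\pi_j|>1/2$ satisfy $\sum|\delta_j|\le2T$. Over the other indices, $\sum\delta_j/\pi_j$ differs from $\sum_{j\ge0}\delta_j$ by at most $4T$. Differentiate the first group of factors directly and the second logarithmically. This gives
$$|P''(z)|\le C\Big(\Big|\sum_j\delta_j\Big|^2+T^2+\sum_j|\delta_j|^2\Big).$$
Here $T\le C|st|Y^2h^{-\beta}$ and $\sum|\delta_j|^2\le C(st)^2h^{-2\beta}$.

Let $0<\tau<\min(1,\alpha-2)$. The function $\phi(x+y)-\phi(x)\phi(y)$ vanishes on both axes, and its mixed derivative is $-1+O((|x|+|y|)^\tau)$. Therefore
$$\Big|\sum_j\delta_j+st\gamma(h)\Big|\le C|st|Y\sum_j(1+j)^{-\beta(1+\tau)}(j+h)^{-\beta}\le C|st|Y\big(h^{1-\beta(2+\tau)}+h^{-\beta}\log h\big).$$
Recall that $\gamma(h)=O(h^{2d-1})$, $\alpha\beta-1=1-2d$ and $3\beta-1>\beta$. Take $\tau$ close to its upper limit. For any $\mu<\min(\beta,1-2d)$, Taylor's formula for $P$ now gives
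$$|\mathcal R_h(s,t)|\le C(st)^2Y^4h^{-2\mu}. \tag{16}$$

*(iv) Decay in $s$ and $t$.* For every $k$ and all sufficiently large $h$,
$$|\mathcal R_h(s,t)|\le C_kY^{-k}. \tag{17}$$
If $|t|\ge|s|$, this follows by applying (4) to $\prod_{j<h}\phi(ta_j)$, since the other factor is at most $2+C|st|$.

If $|t|<|s|$, fix $L$ indices with $a_j\neq0$. For large $h$ they satisfy $|sa_j+ta_{j+h}|\ge|sa_j|/2$, so $|p_j|$ and $|p_j+\delta_j|$ are at most $CY^{-\delta}$. Hence $P(1)$, $P(0)$ and $P'(0)$ are $O(Y^{2-\delta(L-1)})$. Taking $L$ large gives (17).

Take the geometric mean of (16) and (17) with weights $1-\eta$ and $\eta$, where $0<\eta<1/2$ and $k$ is large. The integrand in (15) is then at most $C|st|^{-2\eta}Y^{-3}h^{-2\mu(1-\eta)}$, which is integrable in $(s,t)$. Since $2\min(\beta,1-2d)>1-2d$, we can choose $\mu$ and $\eta$ with $2\mu(1-\eta)>1-2d$. The second term of (14) is thus $o(h^{2d-1})$. ∎
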